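\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{\bf Theorem}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\ve}{\varepsilon}

\title{Stability and Convergence of Multidimensional Opinion Dynamics with Heterogeneous Belief Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multidimensional Friedkin--Johnsen model of Parsegov, Proskurnikov, Tempo and Friedkin, all agents link the topics of discussion by the same matrix. The stability and convergence criteria for that model rest on this assumption, and the case of agent-dependent matrices was posed as an open problem.

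We study this case on arbitrary directed graphs, using the products of the agents' matrices along closed walks. When these products have spectral radius at most one, we find the eigenvalues of the model on the unit circle and their algebraic multiplicities, which turn out not to depend on the influence weights. For arbitrary real matrices, we give necessary and sufficient conditions for the model to be stable under all uniformly positive, time-varying weights on a given graph, and for it to be bounded under all such weights and convergent under all constant ones. Finally, if every finite product of the agents' matrices has convergent powers, then the opinions converge on every network on which the scalar model converges, even if the set of products is unbounded.
\end{abstract}

\section{Introduction}

People who discuss several related issues often disagree about how the issues are related. A model of opinion formation should therefore let each individual have a belief system of his or her own. The first question about such a model is whether the opinions settle at all.

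The Friedkin--Johnsen (FJ) model \cite{FJ} describes scalar opinions by a stochastic influence matrix $W$ and a diagonal matrix $\Lambda$ of susceptibilities. Parsegov, Proskurnikov, Tempo and Friedkin \cite{PPTF} extended it to interdependent topics by adding a matrix $C$ of \emph{multi-issues dependence structure} (MiDS), shared by all agents. They proved that the extended model is stable if and only if $\rho(\Lambda W)\rho(C)<1$. If some agents are oblivious, that is, out of reach of every prejudice, it converges if and only if $C^k$ has a limit and either this limit is zero or the powers of the oblivious block of $W$ converge \cite[Theorems 2 and 3]{PPTF}. Both proofs use the Kronecker form $\Lambda W\otimes C$ of the system matrix. This form is lost when agent $i$ has its own matrix $C_i$, and the concluding section of \cite{PPTF} poses the stability of that model as an open problem.

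The homogeneous theory has since been given a graph-theoretic form \cite{NOU} and a continuous-time counterpart \cite{YeCT}, and the scalar FJ model has been studied on time-varying networks \cite{PTCF}. Heterogeneous matrices were treated in \cite{Science} in the presence of stubborn agents. The closest result to ours is due to Ye, Liu, Wang, Anderson and Cao \cite{Ye}. They prove convergence, and analyze consensus, for a strongly connected network with $\Lambda=I$ and positive self-weights. Their matrices $C_i$ have convergent powers, positive diagonals, unit absolute row sums and a common zero pattern. The row-sum condition turns the system into a scalar signed network of Altafini type \cite{Altafini}. In the recent work \cite{Luan}, which allows signed influences and other matrices $C_i$, the dominance of the eigenvalue $1$ of the heterogeneous system matrix is an assumption.

This paper gives criteria that need neither the Kronecker form nor a reduction to a scalar network. They involve three characteristics of the products of the $C_i$ along closed walks: the growth rate $\sigma$, a finite set of \emph{resonances}, and the presence of \emph{drift}. None of them depends on the values of the weights.
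\begin{enumerate}
\item If $\rho(\Lambda W)\sigma\le1$, the resonances decide stability (Theorem~\ref{thm.stab}). If $\sigma\le1$ and there is no drift, they also decide convergence (Theorem~\ref{thm.conv}). Both assumptions hold whenever the $C_i$ are nonexpansive in a common norm.
\item For arbitrary real $C_i$ on a fixed graph, the three characteristics give necessary and sufficient conditions for stability and for convergence to hold \emph{robustly} with respect to the weights (Definition~\ref{def.robust} and Theorem~\ref{thm.robust}).
\item For matrices drawn from an arbitrary set, directed rings are the worst networks (Theorem~\ref{thm.all}). In particular, the opinions converge whenever the scalar FJ model does, provided that each finite product of the matrices has convergent powers.
\end{enumerate}
These results contain the two criteria of \cite{PPTF} and the convergence theorem of \cite{Ye}. We give no criterion for one particular choice of weights when $\rho(\Lambda W)\sigma>1$, beyond the classwise one in Theorem~\ref{thm.stab}. In that range the answer depends on the weights (Example~\ref{ex.super}).

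Several of the ideas have predecessors. For a single topic, resonances reduce to the equality case of Wielandt's theorem \cite{Wielandt} and to structural balance \cite{Altafini}; for orthogonal matrices they are related to coherence \cite{Tian}. The number $\sigma$ is the Markovian joint spectral radius \cite{BW,Dai,Kozyakin}. Stability under the strict inequality $\rho(\Lambda W)\sigma<1$ is a routine consequence of that theory, and we do not claim it as new. The difficulty is the case of equality, which arises as soon as the $C_i$ are stochastic and one agent is oblivious. The equality case for \emph{norms} of Markovian random products was studied in \cite{DHX,CMS}, and part 1 of Theorem~\ref{thm.all} is close to those results. Opinion dynamics is governed by the \emph{mean} of such products, where cancellations lead to a different answer (Example~\ref{ex.rot}).

Section~\ref{sec.prelim} fixes the notation, and Section~\ref{sec.model} describes the model and its three characteristics. Sections~\ref{sec.stab}--\ref{sec.all} state the results, which are illustrated in Section~\ref{sec.ex} and proved in Section~\ref{sec.proof}.

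\section{Preliminaries and Notation}\label{sec.prelim}

We write $\rho(X)$ for the spectral radius, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $e_i$ for the coordinate vectors. We put $\fix X=\dim\ker(X-I)$. A matrix $X$ is \emph{Schur stable} if $\rho(X)<1$, and \emph{regular} if $\lim_k X^k$ exists. Regularity means that all eigenvalues other than $1$ lie in the open unit disk and that the eigenvalue $1$, if present, is semisimple.

A \emph{monoid} is a set $\cS$ of complex square matrices that contains $I$ and is closed under multiplication. Its affine hull $\aff\cS$ consists of the finite linear combinations of its elements whose complex coefficients sum to $1$. The affine hull is a closed set. Both it and the convex hull $\conv\cS$ are monoids.

In a suitable basis, all matrices of $\cS$ are block upper triangular, and the matrices occupying any one diagonal position have no common invariant subspace except the zero space and the whole space. The diagonal positions are called the \emph{factors} of $\cS$. By the Jordan--H\"older theorem, they are unique up to order and similarity. A factor is \emph{trivial} if it has size one and every matrix of $\cS$ has the entry $1$ there. The number of trivial factors is denoted by $\kappa(\cS)$.

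\section{The FJ Model with Heterogeneous MiDS Matrices}\label{sec.model}

Let $n$ agents hold opinions $x_i(k)\in\mathbb R^m$. Agent $i$ has a prejudice $u_i=x_i(0)$, a susceptibility $\lambda_i\in[0,1]$ and a MiDS matrix $C_i\in\mathbb R^{m\times m}$. With a row-stochastic $W=(w_{ij})$, the model is
\begin{equation}\label{eq.model}
x_i(k+1)=\lambda_iC_i\sum_{j=1}^nw_{ij}x_j(k)+(1-\lambda_i)u_i.
\end{equation}
Put $\Lambda=\mathrm{diag}(\lambda_i)$ and $P=(p_{ij})=\Lambda W$, so that $\lambda_i=\sum_jp_{ij}$. Let $A=A[P]$ be the matrix with blocks $p_{ij}C_i$. Then
\begin{equation}\label{eq.stack}
x(k+1)=A[P]x(k)+[(I-\Lambda)\otimes I_m]u,\quad x(0)=u.
\end{equation}
As in \cite{PPTF}, the model is \emph{stable} if $A$ is Schur stable, and \emph{convergent} if $x(k)$ has a limit for every $u$. For a set $V$ of agents, $P_V$ and $A_V$ denote the corresponding principal submatrices.

The graph of the model has an arc $(i,j)$ whenever $p_{ij}>0$. Agent $i$ is \emph{stubborn} if $\lambda_i<1$. It is \emph{oblivious} if it is not stubborn and has no walk to a stubborn agent. A \emph{class} is a strong component $K$ containing at least one arc, and we put $r_K=\rho(P_K)>0$. A class is \emph{closed} if it has no stubborn members and no arc leaves it. By the Perron--Frobenius theorem, $r_K=1$ for closed classes and $r_K<1$ for the others. Closed classes exist exactly when oblivious agents do. The nonzero eigenvalues of $A$ are those of the matrices $A_K$.

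For a walk $\gamma=(i_0,\ldots,i_\ell)$ of length $|\gamma|=\ell$, put
\[
C_\gamma=C_{i_0}C_{i_1}\cdots C_{i_{\ell-1}},\qquad
p_\gamma=p_{i_0i_1}\cdots p_{i_{\ell-1}i_\ell},
\]
with $C_\gamma=I$ and $p_\gamma=1$ if $\ell=0$. The blocks of $A^k$ are
\begin{equation}\label{eq.walks}
(A^k)_{ij}=\sum_{\gamma:\,i\to j,\ |\gamma|=k}p_\gamma C_\gamma.
\end{equation}

\begin{definition}\textbf{(Growth rate)}
For a class $K$, let $\sigma_K$ be the supremum of $\rho(C_\gamma)^{1/|\gamma|}$ over the closed walks of positive length in $K$. Put $\sigma=\max_K\sigma_K$, or $\sigma=0$ if there are no classes.
\end{definition}

In each class we fix a \emph{root} $o$; all results hold for any choice. A \emph{loop} is a walk from $o$ to $o$, possibly of length zero. For complex $\mu\ne0$ consider the monoid
\[
\cS_K(\mu)=\{\mu^{-|\gamma|}C_\gamma:\ \gamma\text{ is a loop of }K\}.
\]

\begin{definition}\textbf{(Resonance)}
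Put $\kappa_K(\mu)=\kappa(\cS_K(\mu))$. A number $\mu\neq0$ is a \emph{resonance} of $K$ if $\kappa_K(\mu)>0$.
\end{definition}

If $\mu$ is a resonance, then $\mu^{|\gamma|}$ is an eigenvalue of $C_\gamma$ for every loop $\gamma$. Hence there are finitely many resonances, and they satisfy $|\mu|\le\sigma_K$.

\begin{definition}\textbf{(Drift)}
A monoid $\cS$ is \emph{drift-free} if some $E\in\aff\cS$ satisfies
\begin{equation}\label{eq.E}
EXE=E\quad\text{for all }X\in\cS.
\end{equation}
A class $K$ is drift-free if $\cS_K(1)$ is.
\end{definition}

By linearity, \eqref{eq.E} extends to all $X\in\aff\cS$, and $X=I$ gives $E^2=E$. The matrix $E$ takes over the role that $\lim_kC^k$ plays in \cite{PPTF}. The next lemma makes both notions easier to use.

\begin{lemma}\label{lem.tests}
Let $\cS$ be a monoid.
\begin{enumerate}
\item $\kappa(\cS)=0$ if and only if $0\in\aff\cS$.
\item $\cS$ is drift-free if $\kappa(\cS)=0$, or if $\cS$ is bounded, or if all its elements are regular.
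\end{enumerate}
\end{lemma}

For instance, let $m=1$ and $C_i=\pm1$. Then $1$ is a resonance exactly when no loop has the product $-1$, which is structural balance.

\section{Stability and Convergence of the Model}\label{sec.stab}

Our criteria are built from the following conditions.

\smallskip\noindent
(G) $\sigma\le1$, that is, $\rho(C_\gamma)\le1$ for every closed walk $\gamma$.

\smallskip\noindent
(R0) No closed class has a resonance with $|\mu|=1$.

\smallskip\noindent
(R1) No closed class has a resonance with $|\mu|=1$, $\mu\ne1$.

\smallskip\noindent
(D) Every closed class is drift-free.
\smallskip

They depend only on the graph, the set of stubborn agents and the MiDS matrices.

\begin{thm}\label{thm.stab}\textbf{(Stability)}
Let $K$ be a class and $\mu\neq0$.
\begin{enumerate}
\item If $\mu$ is a resonance of $K$, then $r_K\mu$ is an eigenvalue of $A_K$.
\item If $|\mu|\ge\sigma_K$, then the algebraic multiplicity of $r_K\mu$ in $A_K$ equals $\kappa_K(\mu)$. If, in addition, $\cS_K(\mu)$ is drift-free, then the geometric multiplicity is the same.
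\end{enumerate}
Consequently, if $r_K\sigma_K\le1$ for all classes, then the model is stable if and only if no class $K$ has a resonance of modulus $1/r_K$. In particular, under (G) stability is equivalent to (R0).
\end{thm}

To describe the limit, let $x^2$ collect the opinions of the members of closed classes, and let $x^1$ collect the others. Partition $u$, $\Lambda$ and $A$ accordingly, so that $A^{21}=0$.

\begin{thm}\label{thm.conv}\textbf{(Convergence)}
Let (G) hold. Then $A^{11}$ is Schur stable. The model is convergent if and only if (R1) holds and $\fix A_K=\kappa_K(1)$ for every closed class $K$. If (D) holds, convergence is equivalent to (R1) alone.

In a convergent model, $A^{22}_*=\lim_k(A^{22})^k$ has rank $\sum_{K\ \mathrm{closed}}\kappa_K(1)$, and the final opinions are $x^2_*=A^{22}_*u^2$ and
\[
x^1_*=(I-A^{11})^{-1}\big(A^{12}x^2_*+[(I-\Lambda^{11})\otimes I_m]u^1\big).
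\]
\end{thm}

In applications the opinions are usually confined to a bounded set, and then only the resonances matter.

\begin{cor}\label{cor.norm}
Let all $C_i$ be nonexpansive in a common norm on $\mathbb R^m$. Then the model is stable if and only if (R0) holds, and convergent if and only if (R1) holds. In particular, it is convergent (stable) if each closed class contains one agent $i$ with $w_{ii}>0$ and a regular (Schur stable) matrix $C_i$.
\end{cor}
\begin{IEEEproof}
The products $C_\gamma$ are bounded, so (G) holds, and (D) follows from Lemma~\ref{lem.tests}. For the last claim take $i$ as the root. The loop of length one shows that every resonance is an eigenvalue of $C_i$.
\end{IEEEproof}

For the maximum norm, the last claim contains the convergence theorem of \cite{Ye}. It does not require strong connectivity, a common zero pattern or positive diagonals, and it asks for regularity and a self-weight of only one agent per closed class. Consensus can also be decided without knowing the weights.

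\begin{cor}
Let (G) hold and let the model be convergent. The members of a closed class $K$ reach a common final opinion for every $u$ if and only if
\[
\kappa_K(1)=\dim\bigcap_{i\in K}\ker(C_i-I).
\]
\end{cor}
\begin{IEEEproof}
The final opinions of $K$ fill the space $\ker(A_K-I)$, of dimension $\kappa_K(1)$. A vector with all blocks equal to $v$ lies in this space exactly when $C_iv=v$ for all $i\in K$.
\end{IEEEproof}

\section{Robustness with Respect to the Weights}\label{sec.robust}

So far (G) and (D) have been assumptions. They become necessary once the conclusions are required to survive fluctuations of the weights.

Fix the graph and the set of stubborn agents of a model. A row-substochastic matrix $P$ is \emph{admissible} if it has this graph and its row sums $\lambda_i$ are less than $1$ exactly for the stubborn agents. For $0<\ve<1$, it is \emph{$\ve$-admissible} if moreover $p_{ij}\ge\ve$ on all arcs and $1-\lambda_i\ge\ve$ for all stubborn agents. A sequence $P(k)$ is admissible if all its terms are $\ve$-admissible for a common $\ve$. It defines the time-varying version of \eqref{eq.stack}, in which $\Lambda(k)$ is formed from the row sums of $P(k)$.

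\begin{definition}\label{def.robust}\textbf{(Robustness)}
The model is \emph{robustly stable} if for each admissible sequence there are $c>0$ and $\theta<1$ such that
\[
\|A[P(k-1)]\cdots A[P(l)]\|\le c\,\theta^{k-l}\quad\text{for all }k>l\ge0.
\]
It is \emph{robustly convergent} if it is convergent for each constant admissible $P$, and $x(k)$ is bounded for each admissible sequence and each $u$.
\end{definition}

We ask only for boundedness under varying weights because, already in the scalar FJ model, the equilibrium moves with the weights.

\begin{thm}\label{thm.robust}\textbf{(Robust stability and convergence)}
Let the graph, the stubborn agents and the real matrices $C_1,\ldots,C_n$ be arbitrary.
\begin{enumerate}
\item The model is robustly stable if and only if (G) and (R0) hold.
\item The model is robustly convergent if and only if (G), (R1) and (D) hold.
\end{enumerate}
\end{thm}

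Thus, under (G), stability for a single choice of weights implies stability for all admissible time-varying weights.

\begin{remark}\textbf{(The homogeneous case)}
Let $C_i=C$ for all $i$, and let $d$ be the period of a class $K$. Then $\sigma_K=\rho(C)$. Triangularizing $C$ shows that $\mu\ne0$ is a resonance exactly when $\mu^d$ is an eigenvalue of $C^d$. Theorem~\ref{thm.stab} therefore gives $\rho(A)=\rho(\Lambda W)\rho(C)$, which is \cite[Theorem~2]{PPTF}.

Suppose that oblivious agents exist. Then (G) and (R1) say that the eigenvalues of $C$ other than $1$ lie in the open unit disk, and that the closed classes are aperiodic if $1$ is an eigenvalue. Given this, (D) says that $1$ is semisimple, by Lemmas~\ref{lem.tests} and~\ref{lem.fix}. These are the conditions of \cite[Theorem~3]{PPTF}. Hence a convergent homogeneous model with oblivious agents is robustly convergent. For heterogeneous models this can fail (Example~\ref{ex.drift}).
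\end{remark}

\section{Criteria Valid on All Networks}\label{sec.all}

One may know which belief systems occur in a population without knowing who holds them or who listens to whom. Let $\mathcal C$ be any set of real $m\times m$ matrices. A \emph{model over $\mathcal C$} is a model \eqref{eq.model} of any size with all $C_i\in\mathcal C$. A \emph{product of length $\ell\geq1$} is a product of $\ell$ matrices from $\mathcal C$, with repetitions allowed.

\begin{thm}\label{thm.all}\textbf{(Arbitrary networks)}
\begin{enumerate}
\item Let $0<r\le1$. All models over $\mathcal C$ with $\rho(\Lambda W)\le r$ are stable if and only if $r^\ell\rho(X)<1$ for every $\ell$ and every product $X$ of length $\ell$.
\item All models over $\mathcal C$ without oblivious agents are stable if and only if $\rho(X)\le1$ for every product $X$.
\item The following statements are equivalent.
\begin{enumerate}
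\item Every product is regular.
\item For every model over $\mathcal C$, every $d\ge1$ such that $(\Lambda W)^d$ is regular, and every $u$, the sequence $x(dk)$ converges.
\end{enumerate}
\end{enumerate}
\end{thm}

The scalar FJ model converges exactly when $\Lambda W$ is regular \cite[Corollary~2]{PPTF}. Taking $d=1$, we see that \emph{if every product is regular, then the heterogeneous model converges whenever the scalar one does}. The hypothesis resembles that of Wolfowitz's theorem \cite{Wolfowitz}, but here the matrices need not be stochastic and their products need not be bounded.

\section{Examples}\label{sec.ex}

In the first three examples $n=2$, $\Lambda=I$, and both rows of $W$ equal $(t,1-t)$ with $0<t<1$. Put $\bar x=tx_1+(1-t)x_2$ and $\bar C=tC_1+(1-t)C_2$. Then $x_i(k+1)=C_i\bar x(k)$ and $\bar x(k+1)=\bar C\bar x(k)$. So the model is stable (convergent) exactly when $\bar C$ is Schur stable (regular).

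\begin{example}\label{ex.super}
Let $m=1$, $C_1=2$ and $C_2=0$, so that $\sigma=2$. The model is stable exactly for $t<1/2$. Without (G), stability depends on the weights.
\end{example}

\begin{example}\label{ex.rot}
Let $C_1$ and $C_2$ be rotations of $\mathbb R^3$ through $\pi/2$ about two different coordinate axes. Every product is an isometry with eigenvalue $1$. The loop products form the rotation group of the cube, which is irreducible over $\mathbb C$. Hence there are no resonances, and the model is robustly stable although no agent is stubborn.
\end{example}

\begin{example}\label{ex.drift}
Consider the two projectors
\[
C_1=\begin{bmatrix}1&1&0\\0&0&0\\0&0&1\end{bmatrix},\qquad
C_2=\begin{bmatrix}1&0&0\\0&0&1\\0&0&1\end{bmatrix}.
\]
Each belief system in isolation settles in one step, and (G) and (R1) hold. Yet $(\bar C^k)_{13}=(k-1)t(1-t)$, so the opinions can drift to infinity. Condition (D) cannot be dropped.

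Now let $C_{1,2}=\left[\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right]$. Again (G) and (R1) hold, and the model converges only for $t=1/2$. Drift may thus cancel for special weights.
\end{example}

\begin{example}
The counterexamples to the finiteness conjecture \cite{BM} provide real matrices $B_1,B_2$ with joint spectral radius $1$, all of whose products are Schur stable. For each $\ell$, some product of length $\ell$ then has norm at least $1$. Put $C_i=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]\otimes B_i$. The products of $C_1,C_2$ are Schur stable and form an unbounded set, so no norm makes both matrices nonexpansive. By Theorem~\ref{thm.all}, every model over $\{C_1,C_2\}$ is nevertheless stable.
\end{example}

\section{Proofs}\label{sec.proof}

\subsection{Matrix monoids}

We use the following observation repeatedly:
\begin{equation}\label{eq.star}
\Pi^2=\Pi,\ \ \fix(\Pi X)\ge\rank\Pi\ \Longrightarrow\ \Pi X\Pi=\Pi.
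\end{equation}
Indeed, the fixed vectors of $\Pi X$ lie in $\ran\Pi$, and by the dimension bound they fill it.

\begin{IEEEproof}[Proof of Lemma~\ref{lem.tests}]
1) Every element of $\aff\cS$ has the entry $1$ in each trivial factor. Thus $\kappa(\cS)>0$ implies $0\notin\aff\cS$.

Conversely, let $0\notin\aff\cS$, and let $\mathcal A$ be the algebra spanned by $\cS$. The span $\mathcal J$ of the matrices $X-I$, $X\in\cS$, is a left ideal of $\mathcal A$, because $Y(X-I)=(YX-I)-(Y-I)$. Since $\aff\cS=I+\mathcal J$, we have $I\notin\mathcal J$. So $\mathcal A/\mathcal J$ is a one-dimensional module on which $\cS$ acts as the identity. If the matrices have size $q$, then $\mathcal A$ is a submodule of $\mathbb C^{q\times q}$, a direct sum of $q$ copies of $\mathbb C^q$. By the Jordan--H\"older theorem, $\mathbb C^q$ has a trivial factor.

2) If $\kappa(\cS)=0$, take $E=0$.

Let $\cS$ be bounded. In this case the claim reflects a known property of compact convex semigroups \cite{CC}. The closure $\mathcal H$ of $\conv\cS$ is a compact monoid contained in $\aff\cS$. Choose $Y\in\mathcal H$ with the least value of $\fix Y$. The Ces\`aro means of the powers of $Y$ converge to a projector $E\in\mathcal H$ of rank $\fix Y$. For $X\in\cS$ we have $EX\in\mathcal H$, so $\fix(EX)\ge\rank E$, and \eqref{eq.star} applies.

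Finally, let all elements of $\cS$ be regular. Choose $Y\in\cS$ with the least value of $\fix Y$. Then $E=\lim_kY^k$ is a projector of rank $\fix Y$, and it lies in $\aff\cS$. For $X\in\cS$ we have $\fix(Y^kX)\ge\rank E$ for all $k$. The matrices satisfying such a lower bound form a closed set. Hence $\fix(EX)\ge\rank E$, and \eqref{eq.star} applies again.
\end{IEEEproof}

\begin{lemma}\label{lem.fix}
Let $\cS$ be drift-free. Then $\fix X\ge\kappa(\cS)$ for all $X\in\aff\cS$. Moreover, every projector $\Pi\in\aff\cS$ of rank $\kappa(\cS)$ satisfies $\Pi X\Pi=\Pi$ for all $X\in\aff\cS$.
\end{lemma}
\begin{IEEEproof}
Let $E$ satisfy \eqref{eq.E}. It has the entry $1$ in every trivial factor, so $\rank E\ge\kappa(\cS)$. The subspace $L=\sum_{k\ge0}X^k\ran E$ is invariant under $X$. Since $EX^kE=E$ for all $k\geq0$, we have $EL=\ran E$ and $E(X-I)L=0$. Therefore $\dim(X-I)L\le\dim L-\rank E$, whence $\fix X\ge\rank E$. The second claim follows from the first, applied to $\Pi X$, and from \eqref{eq.star}.
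\end{IEEEproof}

Call a monoid \emph{tame} if all its elements have spectral radius at most $1$. The next two lemmas are known; see \cite{RR,PV} for the first and \cite{BW,Dai,Kozyakin} for the second. We include their short proofs.

\begin{lemma}\label{lem.tame}
1) In each factor of a tame monoid, the blocks are bounded and are nonexpansive in a common norm.

2) Consider a bounded family of block upper triangular matrices. If the diagonal blocks of its products of length $k$ are uniformly $O(\theta^k)$, where $\theta>0$, then these products are uniformly $O(\theta_1^k)$ for every $\theta_1>\theta$.
\end{lemma}
\begin{IEEEproof}
1) Work in a factor of size $q$. By Burnside's theorem \cite{RR}, an irreducible monoid spans $\mathbb C^{q\times q}$, so it contains a basis $Y_1,\ldots,Y_{q^2}$ of that space. Each of its elements $X$ satisfies $|\mathrm{tr}(XY_j)|\le q$ for all $j$. The trace form is nondegenerate, so the monoid is bounded. The required norm is $v\mapsto\sup_X\|Xv\|$.

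2) Let there be $s$ diagonal blocks. A block of a product is a sum of terms whose number is polynomial in $k$. Each term has at most $s-1$ off-diagonal multipliers, which separate at most $s$ runs of diagonal ones. Each term is therefore $O(\theta^k)$.
\end{IEEEproof}

\begin{lemma}\label{lem.growth}
For $\theta>\sigma_K$ one has $\|C_\gamma\|=O(\theta^{|\gamma|})$ uniformly over the walks in $K$. For $\theta>\sigma$ the same holds over all walks.
\end{lemma}
\begin{IEEEproof}
Take $\sigma_K<\theta_0<\theta$ and consider the matrices $\theta_0^{-1}e_ie_j^\top\otimes C_i$, one for each arc $(i,j)$ of $K$. A nonzero product of them equals $\theta_0^{-|\gamma|}e_ie_j^\top\otimes C_\gamma$ for a walk $\gamma$ from $i$ to $j$, and every walk of positive length occurs. This product is nilpotent unless $\gamma$ is closed. Hence the generated monoid is tame, and Lemma~\ref{lem.tame} gives the bound. The proof for the whole graph is the same.
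\end{IEEEproof}

The next lemma rests on a maximum principle, as does Wielandt's theorem. The norm of Lemma~\ref{lem.tame} need not be strictly convex, so we maximize the Euclidean norm along an orbit instead.

\begin{lemma}\label{lem.avg}
Let a tame monoid $\cS$ be generated by finitely or countably many matrices $X_a$. Let $F=\sum_at_aX_a$ converge absolutely, where $t_a>0$ and $\sum_at_a=1$. Then $1$ is not an eigenvalue of the block of $F$ in any nontrivial factor. Hence the algebraic multiplicity of $1$ in $F$ equals $\kappa(\cS)$.
\end{lemma}
\begin{IEEEproof}
Passing to a factor, we may assume that $\cS$ is irreducible. Its closure $\overline{\cS}$ is then a compact monoid by Lemma~\ref{lem.tame}. Suppose that $Fv=v\ne0$, and let $Y\in\overline{\cS}$ maximize $\|Yv\|$. Since $I\in\cS$, we have $Yv\ne0$. From $Yv=\sum_at_aYX_av$ we obtain
\[
\sum_at_a\|YX_av-Yv\|^2=\sum_at_a\|YX_av\|^2-\|Yv\|^2\le0.
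\]
Thus $YX_av=Yv$ for all $a$, and each $YX_a$ is again a maximizer. By induction, $YXv=Yv$ for all $X\in\cS$.

It follows that $Y(X-I)X'v=0$ for all $X,X'\in\cS$. The vectors $X'v$ span the space, so $YX=Y$ for all $X\in\cS$. Then $\ker Y$ is a proper invariant subspace, and so it is zero. Hence $\cS=\{I\}$, and by irreducibility the factor is trivial.
\end{IEEEproof}

\subsection{Constant weights}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.stab}]
Let $h>0$ satisfy $P_Kh=r_Kh$. Replace $p_{ij}$ by $p_{ij}h_j/(r_Kh_i)$ and $C_i$ by $C_i/\mu$. This makes $P_K$ stochastic and replaces $A_K$ by a matrix similar to $A_K/(r_K\mu)$. The lemmas above hold for complex matrices. So we may assume that $P_K$ is stochastic and $\mu=1$. Write $\cS=\cS_K(1)$ and $\kappa=\kappa(\cS)$.

1) By \eqref{eq.walks}, for small $|z|$,
\[
[(I-zA_K)^{-1}]_{oo}=\sum_{\text{loops }\gamma}p_\gamma z^{|\gamma|}C_\gamma.
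\]
The entry of this matrix in a trivial factor is $[(I-zP_K)^{-1}]_{oo}$. This is an identity between rational functions. The latter function has a pole at $z=1$, since $P_K$ is stochastic and irreducible. Hence $I-A_K$ is singular.

2) Now $\sigma_K\le1$, so $\cS$ is tame. Let $P'$ and $A'$ arise from $P_K$ and $A_K$ by deleting the root (they are absent if $K=\{o\}$). Irreducibility gives $\rho(P')<1$. By \eqref{eq.walks} and Lemma~\ref{lem.growth} with $\theta$ close to $1$, also $\rho(A')<1$.

Let $\Gamma$ be the set of loops of positive length that visit $o$ only at their ends. Their products generate $\cS$. The numbers $p_\gamma$, $\gamma\in\Gamma$, are first-return probabilities, so they sum to $1$, and the total weight of the loops of length $\ell$ decays exponentially in $\ell$. By Lemma~\ref{lem.growth}, the series
\[
F(z)=\sum_{\gamma\in\Gamma}p_\gamma z^{|\gamma|}C_\gamma,\qquad
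f(z)=\sum_{\gamma\in\Gamma}p_\gamma z^{|\gamma|}
\]
converge absolutely in a disk of radius greater than $1$. Expanding $(I-zA')^{-1}$ in powers of $z$ shows that $I-F(z)$ is the Schur complement of $I-zA'$ in $I-zA_K$. Hence, near $z=1$,
\begin{gather}
\det(I-zA_K)=\det(I-zA')\det(I-F(z)),\label{eq.det}\\
\fix A_K=\fix F(1).\label{eq.fixF}
\end{gather}

The determinant of $I-F(z)$ is a product over the factors of $\cS$. A trivial factor contributes $1-f(z)$, which has a simple zero at $1$ because $f(1)=1$ and $f'(1)>0$. By Lemma~\ref{lem.avg}, the contribution of a nontrivial factor does not vanish at $1$. So \eqref{eq.det} has a zero of order exactly $\kappa$ at $z=1$, and this order is the algebraic multiplicity of $1$ in $A_K$.

The matrix $F(1)$ lies in the closed set $\aff\cS$. If $\cS$ is drift-free, then \eqref{eq.fixF} and Lemma~\ref{lem.fix} give $\fix A_K\ge\kappa$, so the two multiplicities agree.

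Finally, return to the original scaling and let $r_K\sigma_K\le1$. By 2), the eigenvalues of $A_K$ outside the open unit disk are the numbers $r_K\mu$, where $\mu$ is a resonance with $|\mu|\ge1/r_K$. Every resonance has $|\mu|\le\sigma_K\le1/r_K$, which gives the stability criterion. Under (G), a class that is not closed has $\sigma_K<1/r_K$, so only closed classes matter.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.conv}]
By Theorem~\ref{thm.stab}, $\rho(A_K)\le r_K$ for every class. Hence $A^{11}$ is Schur stable. A closed class obeys $x_K(k)=A_K^ku_K$, while
\begin{multline}\label{eq.x1}
x^1(k+1)=A^{11}x^1(k)+A^{12}x^2(k)\\+[(I-\Lambda^{11})\otimes I_m]u^1.
\end{multline}
So the model converges exactly when $A_K$ is regular for all closed $K$, and then the limit is as stated. By Theorem~\ref{thm.stab}, the eigenvalues of such an $A_K$ on the unit circle are the resonances lying there, and $1$ has algebraic multiplicity $\kappa_K(1)$. This gives the criterion and the rank. Under (D), the equality $\fix A_K=\kappa_K(1)$ holds by the same theorem.
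\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.all}]
Given a product $X=C_1\cdots C_\ell$, consider the directed ring $1\to2\to\cdots\to\ell\to1$ with these MiDS matrices and $\Lambda=rI$. Here $\rho(\Lambda W)=r$ and $W^\ell=I$. The matrix $A^\ell$ is block diagonal, with first block $r^\ell X$. This proves necessity in 1). With $r=1$ and $d=\ell$, it also proves that (b) implies (a).

For sufficiency in 1), note that $r_K\le r$ and $\sigma_K\le1/r$ for each class. A resonance of modulus $1/r_K$ would give $r^{|\gamma|}\rho(C_\gamma)\ge1$ for every loop, contrary to the assumption. Theorem~\ref{thm.stab} yields stability. Statement 2) follows by applying 1) for all $r<1$, since the absence of oblivious agents means that $\rho(\Lambda W)<1$.

Now assume (a), and let $(\Lambda W)^d$ be regular. Then (G) holds. Let $K$ be a closed class of period $d_K$. The matrix $P_K^d$ is regular and $e^{2\pi\mathrm i/d_K}$ is an eigenvalue of $P_K$, so $d_K$ divides $d$.

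Let $\mu$ be an eigenvalue of $A_K$ with $|\mu|=1$. It is a resonance by Theorem~\ref{thm.stab}. For every loop, $\mu^{|\gamma|}$ is then an eigenvalue of the regular matrix $C_\gamma$, which forces $\mu^{|\gamma|}=1$. Hence $\mu^{d_K}=1$ and $\cS_K(\mu)=\cS_K(1)$. This monoid is drift-free by Lemma~\ref{lem.tests}, so $\mu$ is semisimple by Theorem~\ref{thm.stab}. As $\rho(A_K)\le1$, the matrix $A_K^d$ is regular. Therefore $x^2(dk+j)$ converges for each $j$. Since $A^{11}$ is Schur stable, \eqref{eq.x1} shows that $x^1(dk)$ converges too.
\end{IEEEproof}

\subsection{Time-varying weights}

A \emph{selection} is a zero-one matrix $Q$ in which every row $i$ either has a single $1$, placed on an arc $(i,j)$, or is zero. Zero rows are allowed only for stubborn agents. Let the rows choose independently, with probability $p_{ij}$ for the arc $(i,j)$ and $1-\lambda_i$ for the zero row. This represents each $\ve$-admissible matrix as a convex combination of all selections:
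\begin{equation}\label{eq.sel}
P=\sum_Qt_Q(P)\,Q,\qquad t_Q(P)\ge\ve^n.
\end{equation}
For a set $V$ of agents, let $\cT_V$ be the monoid generated by the matrices $A_V[Q]$. Then $A_V[P]\in\conv\cT_V$. Fix one admissible matrix $P_0$.

For a walk $\gamma=(i_0,\ldots,i_\ell)$ in a class $K$, choose selections $Q_1,\ldots,Q_\ell$ such that all agents of $K$ select arcs inside $K$ and $Q_t$ selects $(i_{t-1},i_t)$. Put $Z_\gamma=A_K[Q_1]\cdots A_K[Q_\ell]$. Then
\begin{equation}\label{eq.Z}
(e_{i_0}^\top\otimes I_m)Z_\gamma=C_\gamma(e_{i_\ell}^\top\otimes I_m).
\end{equation}

\begin{lemma}\label{lem.contr}
Let (G) hold. Then $\cT_V$ is tame. Consider the products $A_V[P_1]\cdots A_V[P_k]$ with $\ve$-admissible $P_t$. In each factor of $\cT_V$ where the block of $A_V[P_0]$ is Schur stable, their blocks are uniformly $O(\theta^k)$ for some $\theta<1$. If $A_V[P_0]$ is Schur stable, the same holds for the products themselves.
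\end{lemma}
\begin{IEEEproof}
Each block of a product of $k$ generators is zero or equals some $C_\gamma$ with $|\gamma|=k$. By Lemma~\ref{lem.growth}, these products are $O(\theta^k)$ for every $\theta>1$. So $\cT_V$ is tame.

Put $\delta=\ve^n$ and $A_0=A_V[P_0]$. By \eqref{eq.sel}, we can write $A_V[P_t]=\delta A_0+(1-\delta)Y_t$ with $Y_t\in\conv\cT_V$. A product of $N$ such matrices equals $\delta^NA_0^N+(1-\delta^N)Y$ with $Y\in\conv\cT_V$. In the given factor use the norm of Lemma~\ref{lem.tame}, and choose $N$ such that the block of $A_0^N$ has norm at most $1/2$. The block of every product of length $N$ then has norm at most $1-\delta^N/2$. This gives the decay in the factor. The last claim follows from part 2 of Lemma~\ref{lem.tame}.
\end{IEEEproof}

\begin{lemma}\label{lem.transfer}
An aperiodic closed class $K$ is drift-free if and only if the monoid $\cT_K$ is drift-free.
\end{lemma}
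\begin{IEEEproof}
Let $K_t$ be the set of agents of $K$ having a walk of length $t$ to the root $o$. Then $K_0=\{o\}$, and $K_N=K$ for some $N$ by aperiodicity. Choose selections $Q_t$ that send $K_t$ into $K_{t-1}$. Then
\[
A_K[Q_N]\cdots A_K[Q_1]=UJ,\qquad J=e_o^\top\otimes I_m,
\]
where the $i$th block of the block column $U$ is the product along a walk from $i$ to $o$.

Write $\cS=\cS_K(1)$. For a loop $\gamma$, \eqref{eq.Z} gives $UC_\gamma J=UJZ_\gamma\in\cT_K$. For $X\in\cT_K$, the matrix $JXU$ is the product along a loop, because $K$ is closed. Hence
\[
U(\aff\cS)J\subseteq\aff\cT_K,\qquad J(\aff\cT_K)U\subseteq\aff\cS.
\]
If $E$ satisfies \eqref{eq.E} for $\cS$, then $UEJ$ satisfies it for $\cT_K$, since $UE(JXU)EJ=UEJ$. If $E$ satisfies it for $\cT_K$, then $JEU$ satisfies it for $\cS$, since $JE(UC_\gamma J)EU=JEU$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm.robust}]
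\emph{Step 1: (G) is necessary in both parts.} Robust stability implies that solutions are bounded. So it suffices to find an unbounded solution when $\rho(C_\gamma)>1$ for a closed walk $\gamma$, of length $\ell$, in a class $K$. By \eqref{eq.Z}, $\rho(Z_\gamma)>1+\eta$ for some $\eta>0$.

Let $Q_1,\ldots,Q_\ell$ be the selections defining $Z_\gamma$. Let $P(k)$ run periodically through the matrices $(1-\delta)Q_t+\delta P_0$, $t=\ell,\ldots,1$. This sequence is admissible for $0<\delta<1$. Take $u$ supported on $K$. The agents outside $K$ that are reachable from $K$ keep zero opinions, so
\[
x_K(\ell(j+1))=\Phi x_K(\ell j)+Bu_K,
\]
where $\Phi\to Z_\gamma$ and $B\to0$ as $\delta\to0$. Fix $\delta$ with $\rho(\Phi)>1+\eta$ and $\|B\|<\eta$. Let $y$ be a unit row vector with $y\Phi=\nu y$ and $|\nu|>1+\eta$. Then $y(\Phi-I+B)=(\nu-1)y+yB\ne0$, and
\[
y\big(x_K(\ell(j+1))-x_K(\ell j)\big)=\nu^jy(\Phi-I+B)u_K.
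\]
This is unbounded for a suitable real $u_K$.

\emph{Step 2: part 1.} Under (G), Theorem~\ref{thm.stab} shows that (R0) is necessary and that it makes $A[P_0]$ Schur stable. Lemma~\ref{lem.contr}, with $V$ the set of all agents, then gives robust stability.

\emph{Step 3: reduction of part 2.} By Step~1 and Theorem~\ref{thm.conv}, (G) and (R1) are necessary, and together with (D) they give convergence for all constant admissible weights. Assume (G) and (R1) from now on.

The matrix $A^{11}[P_0]$ is Schur stable. By Lemma~\ref{lem.contr} and the time-varying version of \eqref{eq.x1}, $x^1$ is bounded whenever $x^2$ is. It remains to consider one closed class $K$. Put $\kappa=\kappa_K(1)$ and $A_0=A_K[P_0]$.

If $\kappa=0$, then $K$ is drift-free by Lemma~\ref{lem.tests}. Also $A_0$ is Schur stable, so $x_K$ is bounded by Lemma~\ref{lem.contr}. Let $\kappa>0$. Then $K$ is aperiodic, since a period $d>1$ would make $e^{2\pi\mathrm i/d}$ a resonance. By Theorem~\ref{thm.stab}, the eigenvalue $1$ of $A_0$ has algebraic multiplicity $\kappa$, and the other eigenvalues lie in the open unit disk. Apply Lemma~\ref{lem.avg} to the representation \eqref{eq.sel} of $P_0$. It shows that $\kappa(\cT_K)=\kappa$ and that the block of $A_0$ is Schur stable in every nontrivial factor of $\cT_K$.

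In both remaining steps $A_0$ is regular, by hypothesis in Step~4 and by Theorem~\ref{thm.conv} in Step~5. Its limit $\Pi=\lim_kA_0^k$ is a projector of rank $\kappa$ in $\aff\cT_K$. It equals $1$ in the trivial factors of $\cT_K$ and $0$ in the others.

\emph{Step 4: (D) is necessary.} Let the model be robustly convergent, and let $X=A_K[P_1]\cdots A_K[P_k]$ with admissible $P_t$. Periodic weights show that the powers of $X$ are bounded, so its eigenvalue $1$ is semisimple. Since $X\in\aff\cT_K$, this eigenvalue has algebraic multiplicity at least $\kappa$. Thus $\fix X\ge\kappa$.

The same applies to $A_0^NX$ for every $N$. Letting $N\to\infty$ gives $\fix(\Pi X)\ge\kappa$, and so $\Pi X\Pi=\Pi$ by \eqref{eq.star}. Every selection is a limit of admissible matrices, so this identity holds for all $X\in\cT_K$. By Lemma~\ref{lem.transfer}, $K$ is drift-free.

\emph{Step 5: (D) gives boundedness.} By Lemmas~\ref{lem.transfer} and~\ref{lem.fix}, $\Pi X\Pi=\Pi$ for all $X\in\aff\cT_K$. Put $\Pi'=I-\Pi$, and let $X_t=A_K[P_t]$ with $\ve$-admissible $P_t$. The matrices $\Pi'X_t\Pi'$ are block triangular. They vanish in the trivial factors and agree with $X_t$ in the others. By Lemmas~\ref{lem.contr} and~\ref{lem.tame}, there are $c>0$ and $\theta\in(0,1)$, independent of the $P_t$, such that
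\begin{equation}\label{eq.decay}
\|\Pi'X_1\Pi'X_2\cdots\Pi'X_j\Pi'\|\le c\,\theta^j\quad\text{for all }j\ge0.
\end{equation}

Insert $I=\Pi+\Pi'$ at all $k+1$ positions before, between and after the multipliers of $X_1\cdots X_k$, and expand. Suppose that a term has a $\Pi'$ somewhere between two copies of $\Pi$. Substituting $\Pi'=I-\Pi$, we write the part between these copies as a linear combination of elements of $\aff\cT_K$ whose coefficients sum to zero. Since $\Pi X\Pi=\Pi$ on $\aff\cT_K$, the term vanishes.

The term containing no $\Pi$ is bounded by \eqref{eq.decay}. Each other surviving term has $a\ge0$ leading copies of $\Pi'$, then a run of copies of $\Pi$, then $b\ge0$ trailing copies of $\Pi'$. There is at most one term for each pair $(a,b)$. The middle run collapses to $\Pi$, so by \eqref{eq.decay} the term is uniformly $O(\theta^{a+b})$. Summing over $a$ and $b$ bounds $\|X_1\cdots X_k\|$ independently of $k$. Hence $x_K$ is bounded.
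\end{IEEEproof}

\begin{remark}\textbf{(Checking the conditions)}
The hull $\aff\cS_K(\mu)$ is found by linear algebra. For each $j\in K$, take the span of the pairs $(1,\mu^{-|\gamma|}C_\gamma)$ over the walks from $o$ to $j$ of length at most $t$. The spans at stage $t$ determine those at stage $t+1$ and are contained in them, so they stop growing after at most $n(m^2+1)$ stages. Lemma~\ref{lem.tests} then tests each of the finitely many candidate resonances.

Under (G), drift in a closed class is tested as follows. Let $\Pi$ be the spectral projector at $1$ of the matrix $F(1)$ from the proof of Theorem~\ref{thm.stab}. It equals $g(F(1))$ for a polynomial $g$ with $g(1)=1$, so it lies in $\aff\cS_K(1)$. It has rank $\kappa_K(1)$ by Lemma~\ref{lem.avg}. By Lemma~\ref{lem.fix}, the class is drift-free exactly when $\Pi X\Pi=\Pi$ on a finite set that affinely spans the hull.

Condition (G) is automatic in the setting of Corollary~\ref{cor.norm}. In general it admits no finite test. On a complete graph with self-loops it says that the joint spectral radius is at most $1$, which is undecidable for rational matrices \cite{BT}. If this graph has a stubborn agent, (G) is equivalent to robust stability by Theorem~\ref{thm.robust}. So robust stability itself is undecidable.
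\end{remark}

\section{Conclusion}

When agents have different MiDS matrices, the powers of the common matrix in the criteria of \cite{PPTF} are replaced by products along closed walks. The growth rate, the resonances and the drift of these products characterize robust stability and robust convergence for arbitrary real matrices on any fixed graph. For matrices that are nonexpansive in a common norm, the resonances alone decide stability and convergence for every choice of constant weights. We have not treated graphs whose arcs appear and disappear in time, nor explicit bounds on the rate of convergence.

\end{document}
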